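# Nearly Minimax Regression Estimation with Generalized Additive Noise and Accurate Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regression with generalized additive noise, an unlabelled fraction $\eta$ of the covariates is exact and the rest are blurred. Existing rates treat $\eta$ and the response noise level $\sigma$ as constants, so they cannot tell whether accurate responses help to find the exact covariates. We bound the pointwise minimax error for an $s$-Hölder regression function on $\mathbb R^d$ jointly in $n$, $\eta$ and $\sigma$. The upper bound assumes known $\eta$ and $\sigma$, symmetric response errors, and a known blurring density with positive integrable Fourier transform. If that density is also smooth, for instance Gaussian, a lower bound matches it up to powers of $\ln n$ whenever the rate is polynomial. For $\sigma=0$ the rate is $(n\eta^2)^{-s/d}$ when $s\le d$, but $(n\eta^{1+d/s})^{-s/d}$ when $s>d$. In the second case, polynomial accuracy is possible with far fewer than $\sqrt n$ exact covariates.

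**Keywords:** Regression estimation; Generalized additive noise; Small response noise; Minimax rate; Selecting rule

## 1. Introduction

This paper asks how much the responses can reveal about which covariates were contaminated. We observe $n$ independent copies of $(W,Y)$, where

$$Y=m(X)+\varepsilon,\qquad W=X+B\delta. \tag{1}$$

Here $X$ has an unknown density $f$ on $\mathbb R^d$, $\delta$ has a known density $g$, and $B$ is an unobserved Bernoulli variable with $P(B=1)=\alpha$. The variables $(X,\varepsilon)$, $B$, $\delta$ are independent. We put $\eta=1-\alpha$ and estimate $m(0)$.

For $\alpha=1$, Eq. (1) is the errors-in-variables model. Fan and Truong [2] found its optimal rates, which are logarithmic for Gaussian $g$.

For $\alpha=0$, it is ordinary regression. Kohler and Krzyżak [3] treated noiseless responses, and DeVore et al. [4] found rates that track the response noise level $\sigma$. The benchmark is $(\sigma^2/n)^{s/(2s+d)}+n^{-s/d}$.

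For $0<\alpha<1$, Hesse [5] and Lepski and Willer [6] estimated $f$. Their estimators divide by

$$G_\alpha(t)=\eta+\alpha g^{ft}(t),\qquad g^{ft}(t)=\int g(x)e^{itx}dx .$$

Mou and Wu [1] estimated $m$ by a ratio of two such estimators with a data-driven bandwidth. If $G_\alpha$ has no zeros, their rate is $n^{-s/(2s+d)}$ up to a logarithm. It does not describe what happens as $\sigma\to0$ or $\eta\to0$.

We allow $\eta\in[1/n,1]$ and $\sigma\in[0,1]$ to depend on $n$, and treat both as known. Throughout we assume

**(G)** $g^{ft}$ is positive and integrable.

The Gaussian, Cauchy and product Laplace densities satisfy (G). Let $Q(z,h)=z+[-h,h]^d$ and $\ell=\lceil s\rceil-1$, and fix known constants $r\in(0,1]$ and $C_1,C_2,C_3>0$. The class $\mathcal F_{s,\sigma}$ consists of the laws of $(X,Y)$ such that:

- **(a)** $f\le C_1$ on $\mathbb R^d$ and $f\ge C_2$ on $Q(0,r)$.
- **(b)** On $Q(0,r)$, the derivatives of $m$ of orders $0,\dots,\ell$ are bounded by $C_3$, and those of order $\ell$ are Hölder with exponent $s-\ell$ and constant $C_3$.
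- **(c)** Given $X$, the error $\varepsilon$ is symmetric and $E(\varepsilon^2\mid X)\le\sigma^2$.

Our answer is the rate

$$R(n)=\begin{cases}\left(\dfrac{\sigma^2}{n\eta^2}\right)^{s/(2s+d)}, & \sigma\ge (n\eta^2)^{-s/d},\\[2ex] (n\eta^2)^{-s/d}, & \sigma<(n\eta^2)^{-s/d},\ s\le d,\\[1ex] \dfrac{\max\{\sigma,(n\eta)^{-s/d}\}^{1-d/s}}{n\eta^2}, & \sigma<(n\eta^2)^{-s/d},\ s>d.\end{cases}\tag{2}$$

Theorem 1 attains $R(n/\ln n)$. When all derivatives of $g$ are integrable, Theorem 2 gives the lower bound $\min\{R(n\ln^2n),n^{-\lambda}\}$ for every fixed $\lambda>0$. In the first two lines of Eq. (2), the sample is worth $n\eta^2$ error-free observations. In the third it is worth more, because exact observations stand out by lying close to a smooth graph.

The closest earlier work on this effect concerns point clouds. Arias-Castro, Donoho and Huo [7] detected a curve of smoothness $s\in(1,2]$ in uniform clutter by counting points in thin strips, with threshold fraction $n^{-s/(s+1)}$. Arias-Castro, Efros and Levi [8] used polynomial pieces in higher dimensions. Aamari and Levrard [9] removed uniform clutter before estimating a manifold. We borrow the idea of counting in tubes. In Eq. (1), however, the clutter is produced by the unknown $m$ and $f$, and it may concentrate exactly at the level $m(0)$. Our rule therefore selects the *location* at which to estimate. The clutter also carries information about $m$, which the lower bound has to cancel.

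## 2. Data-Driven Location

We write $A\lesssim A'$ if $A\le CA'$ with $C$ independent of $n,\eta,\sigma$ and the unknown law, and $A\sim A'$ if both directions hold. The sample size is always sufficiently large. Put

$$\nu=n/\ln n,\qquad N=\nu\eta^2 .$$

Let $\mathcal P$ be the set of polynomials of degree at most $\ell$ whose coefficients are multiples of $n^{-s/d}$ bounded by a large constant. Its cardinality is polynomial in $n$. Rounding Taylor polynomials gives, for each $z\in Q(0,r)$, some $P_z\in\mathcal P$ with

$$|m(x)-P_z(x)|\lesssim |x-z|^s+n^{-s/d},\qquad x\in Q(0,r). \tag{3}$$

A *test function* is a measurable $\varphi(x,y)$ with $|\varphi|\le1$ that vanishes for $x\notin Q(0,r)$. We write $E\varphi=E\varphi(X,Y)$ and $V(\varphi)=E\int\varphi(x,Y)^2dx$.

**Lemma 1** For any family of at most $n^C$ test functions there are estimators $\hat E\varphi$ such that, with probability at least $1-n^{-2}$, every member satisfies

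$$|\hat E\varphi-E\varphi|^2\lesssim \frac{E\varphi^2}{\nu\eta}+\frac{V(\varphi)}{N}. \tag{4}$$

**Proof** By (G), $g$ is even and continuous with maximum $g(0)$. Define $k$ by $k^{ft}=\alpha g^{ft}/G_\alpha$. Since $0\le k^{ft}\le\min\{1,g^{ft}/\eta\}$, we have $\|k\|_2^2\le g(0)/\eta$.

With convolutions taken in $x$, let $\varphi^*=(\varphi-k*\varphi)/\eta$. The identity $\eta k+\alpha g*k=\alpha g$ gives $\eta\varphi^*+\alpha g*\varphi^*=\varphi$. Hence $E\varphi^*(W,Y)=E\varphi$.

As $G_\alpha\ge\eta$, we also have $\|\varphi^*(\cdot,y)\|_2\le\|\varphi(\cdot,y)\|_2/\eta$. Conditioning on $B$ yields

$$E\varphi^*(W,Y)^2\le\frac2\eta\big(E\varphi^2+\|k\|_2^2V(\varphi)\big)+\frac{g(0)V(\varphi)}{\eta^2}\lesssim\frac{E\varphi^2}{\eta}+\frac{V(\varphi)}{\eta^2}.$$

Let $\hat E\varphi$ be the median of the means of $\varphi^*(W_j,Y_j)$ over $J$ blocks of size $\lfloor n/J\rfloor$. By the inequalities of Chebyshev and Hoeffding (see [10]), its squared error is at most $4\operatorname{Var}\varphi^*(W,Y)/\lfloor n/J\rfloor$, except with probability $e^{-J/8}$. Take $J$ to be a large multiple of $\ln n$. ∎

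**Lemma 2** There is $\kappa=\kappa(d,\ell)\ge3$ such that the following hold for all polynomials $P$ of degree at most $\ell$.

(i) Let $M=\sup_{Q(x_1,\kappa h)}|P-P(x_1)|$. For some $z\in h\mathbb Z^d$ and some coordinate $i$, we have $Q(z,h)\subset Q(x_1,\kappa h)$ and $|\partial_iP|\ge M/(2d\kappa h)$ on $Q(z,h)$.

(ii) If $S\subset Q(z,h)$ has measure at least $ch^d$, then $\sup_{Q(z,\kappa h)}|P|\le C(c,d,\ell)\sup_S|P|$.

**Proof** Choose $i$ and $x^*\in Q(x_1,\kappa h)$ maximizing $|\partial_iP(x^*)|$. The maximum $M'$ is at least $M/(d\kappa h)$. By equivalence of norms on polynomials, $\partial_iP$ has Lipschitz constant at most $C(d,\ell)M'/(\kappa h)$ on this cube. For large $\kappa$, therefore, $|\partial_iP|\ge M'/2$ on $Q(x^*,3h)\cap Q(x_1,\kappa h)$. This set contains a cube of the required form, which proves (i). Part (ii) is the multivariate Remez inequality [11]. ∎

**Lemma 3** There is a constant $K_0$ with the following property. Let $b>0$ and $0<H\le r/2$ be given, and suppose that $|m-P^*|\le b$ on $Q(0,H)$ for some unknown $P^*\in\mathcal P$.

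(i) If $NH^d\ge K_0$, there is an estimator of $m(0)$ with error $\lesssim b+\sigma(NH^d)^{-1/2}$.

(ii) If $H=r/2$ and $P^*$ is constant, there is one with error $\lesssim b+\sigma$.

Each bound holds with probability at least $1-n^{-2}$.

**Proof** Let $Q=Q(0,H)$, $T(u)=\max\{-1,\min\{1,u\}\}$ and $w=4\sigma+b/\vartheta_0$, where $\vartheta_0$ is a small constant. For $P\in\mathcal P$ and multi-indices $|j|\le\ell$, put

$$Z_j(P)=E\Big[1_Q(X)(X/H)^j\,T\Big(\frac{Y-P(X)}w\Big)\Big].$$

Suppose we have estimates with $|\hat Z_j(P)-Z_j(P)|\le\vartheta H^d$ for all $j$ and $P$, where $\vartheta\le\vartheta_0$. Let $\hat P$ minimize $\max_j|\hat Z_j(P)|$. The estimator is $\hat P(0)$.

By (c), the function $T_X(u)=E[T((\varepsilon+u)/w)\mid X]$ is odd, nondecreasing and $1/w$-Lipschitz. Since $P(|\varepsilon|\le w/2\mid X)\ge3/4$, it satisfies

$$uT_X(u)\ge\frac38\,\frac{u^2}{w+|u|}.$$

We have $|Z_j(P^*)|\lesssim H^db/w$, and hence $|Z_j(\hat P)|\lesssim H^d(b/w+\vartheta)$. Let $D=P^*-\hat P$ and $\|D\|=\sup_Q|D|$. Expand $D$ in the monomials $(x/H)^j$, and use $|T_X(D)-T_X(m-\hat P)|\le b/w$ on $Q$. Equivalence of norms gives

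$$\frac{H^d\|D\|^2}{w+\|D\|}\lesssim E\big[1_Q(X)D(X)T_X(D(X))\big]\lesssim H^d\|D\|\Big(\frac bw+\vartheta\Big).$$

The constants here do not depend on $\vartheta_0$, and $b/w+\vartheta\le2\vartheta_0$. For small $\vartheta_0$ this forces $\|D\|\le w$, and then $\|D\|\lesssim b+\sigma\vartheta$.

In case (i), Lemma 1 supplies the estimates with $\vartheta\sim(NH^d)^{-1/2}$.

In case (ii), use only constant $P$ and $j=0$. Choose a fixed real Schwartz function $u$, close to $1_Q$ in $L^2$, whose Fourier transform has compact support. Define $v^{ft}=u^{ft}/G_\alpha$. Because $G_\alpha\ge g^{ft}>0$, the function $v$ is bounded uniformly in $\alpha$. The mean of $v(W)T((Y-P)/w)$ differs from $Z_0(P)$ by at most $\sqrt{C_1}\|u-1_Q\|_2$. By Hoeffding's inequality, sample means supply the estimates with $\vartheta=\vartheta_0$. ∎

The next lemma shows that if $m$ varies by $A$, then its graph passes through a place where the clutter has density at most of order $1/A$.

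**Lemma 4** Let $h\ge n^{-1/d}$, $w\ge h^s$ and $Q(0,\rho+\kappa h)\subset Q(0,r)$. Suppose that $|m(x^*)-m(0)|=A>0$ for some $x^*\in Q(0,\rho)$. Then some $z\in h\mathbb Z^d\cap Q(0,\rho+\kappa h)$ satisfies

$$\int_{Q(z,h)}P(|Y-m(x)|\le2w)\,dx\le C_4\frac{h^dw}{A},$$

where $C_4\ge1$ is a constant.

**Proof** By the Hardy–Littlewood inequality, the centred maximal function of the law of $Y$ exceeds $6/A$ on a set of measure at most $A/2$. So there is $y$ between $m(0)$ and $m(x^*)$ with

$$P(|Y-y|\le t)\le12t/A\quad\text{for all }t>0.$$

Choose $x_1\in Q(0,\rho)$ with $m(x_1)=y$. Apply Lemma 2(i) to $P_{x_1}$ to get $M$ and $z$. By Eq. (3), $|m-P_{x_1}|\lesssim w$ on $Q(x_1,\kappa h)$.

The set $\{x\in Q(z,h):|Y-m(x)|\le2w\}$ is therefore empty unless $|Y-y|\le M+Cw$. Integrating along the $i$th coordinate shows that its measure is always $\lesssim h^d\min\{1,w/M\}$. Its expected measure is thus

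$$\lesssim \frac{M+w}{A}\,h^d\min\{1,w/M\}\lesssim \frac{h^dw}A.\qquad∎$$

We now define the estimator $\hat m$. Fix a large constant $K\ge K_0$ and then a small constant $c_0$. If $R(\nu)>c_0$, put $\hat m=0$. Otherwise, if $R(\nu)$ is given by one of the first two lines of Eq. (2), use Lemma 3(i) with

$$H=\max\{(\sigma^2/N)^{1/(2s+d)},(K/N)^{1/d}\},\qquad b=CH^s. \tag{5}$$

If it is given by the third line, set

$$h=\max\Big\{\sigma^{1/s},\Big(\frac K{\nu\eta}\Big)^{1/d}\Big\},\quad w=K_1h^s,\quad A=\frac{4C_4Kw}{Nh^d},\quad H=\min\Big\{\Big(\frac KN\Big)^{1/d},\frac r2\Big\}.$$

The constant $K_1\ge1$ does not depend on $K$. It is chosen so that

$$\sup_{Q(z,h)}|m-P_z|\le \frac w2,\qquad P\Big(|\varepsilon|>\frac w2\ \Big|\ X\Big)\le \frac{C_2}{16C_1}. \tag{6}$$

For $z\in h\mathbb Z^d\cap Q(0,H+\kappa h)$ and $P\in\mathcal P$, define

$$\varphi_{z,P}(x,y)=1\{x\in Q(z,h),\ |y-P(x)|\le w\},\qquad \hat V_{z,P}=\frac1n\sum_{j=1}^n\int\varphi_{z,P}(x,Y_j)\,dx.$$

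With $\mu=C_2(2h)^d$, the selecting rule is as follows.

1. Accept $(z,P)$ if $\hat V_{z,P}\le Nh^{2d}/K$ and $\hat E\varphi_{z,P}\ge\mu/2$.
2. Take an accepted pair with the least $|z|_\infty$. Put $\hat m=P(z^\circ)$, where $z^\circ$ is a point of $Q(z,\kappa h)$ with the least sup-norm.
3. If no pair is accepted, use Lemma 3 with $b=2A$: part (i) if $H<r/2$, and part (ii) if $H=r/2$.

**Theorem 1** Under (G), there are $C$ and $n_0$ such that, for all $n\ge n_0$, $\eta\in[1/n,1]$ and $\sigma\in[0,1]$,

$$\sup_{\mathcal F_{s,\sigma}}P\big[|\hat m-m(0)|>C\,R(n/\ln n)\big]\le3n^{-2}.$$

**Proof** The case $R(\nu)>c_0$ is trivial. For Eq. (5) we have $H^s\sim R(\nu)$ and $\sigma(NH^d)^{-1/2}\le H^s$, so Lemma 3(i) gives the claim.

In the remaining case $Nh^d\le K$. Hence $\sigma\le w\le A\sim R(\nu)$. For small $c_0$ we have $h\le1$, and all the cubes used lie in $Q(0,r)$.

Write $V=V(\varphi_{z,P})$. By Bernstein's inequality, with probability at least $1-n^{-2}$, all pairs satisfy

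$$V\le2\hat V_{z,P}+Ch^d/\nu,\qquad \hat V_{z,P}\le2V+Ch^d/\nu.$$

We work on this event and those of Lemmas 1 and 3. Since $\nu\eta h^d\ge K$ and $h\le1$, we have $(\nu\eta)^2h^d\ge K^2$. Thus $Ch^d/\nu\le Nh^{2d}/(2K)$ for large $K$.

If $\hat V_{z,P}\le Nh^{2d}/K$, it follows that $V\le3Nh^{2d}/K$. Eq. (4) then bounds the squared error of $\hat E\varphi_{z,P}$ by $Ch^{2d}/K$, with $C$ independent of $K$. For large $K$, such pairs satisfy

$$|\hat E\varphi_{z,P}-E\varphi_{z,P}|\le\mu/4. \tag{7}$$

*Accepted pairs are accurate.* For an accepted pair, $E\varphi_{z,P}\ge\mu/4$. By Eq. (6), the event $|\varepsilon|>w$ contributes at most $\mu/16$ to this mean. So $|m-P|\le2w$ on a subset of $Q(z,h)$ of measure $\gtrsim h^d$. Lemma 2(ii), applied to $P-P_z$, gives

$$\sup_{Q(z,\kappa h)}|P-m|\lesssim w. \tag{8}$$

*Correct pairs with little clutter are accepted.* By Eq. (6), $E\varphi_{z,P_z}\ge15\mu/16$. If $V(\varphi_{z,P_z})\le Nh^{2d}/(4K)$, the first acceptance condition holds, and Eq. (7) gives the second.

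Now let $\rho$ be the largest number in $[0,H]$ such that $|m-m(0)|\le A$ on $Q(0,\rho)$. If $\rho<H$, equality is attained in that cube. Lemma 4 then gives $z$ with $|z|_\infty\le\rho+\kappa h$ and

$$V(\varphi_{z,P_z})\le C_4h^dw/A=Nh^{2d}/(4K),$$

so $(z,P_z)$ is accepted. If $\rho=H$, every candidate has $|z|_\infty\le\rho+\kappa h$.

Consequently, whenever some pair is accepted, $z^\circ\in Q(0,\rho)$, and Eq. (8) gives $|\hat m-m(0)|\le Cw+A$. If none is accepted, then $\rho=H$. Lemma 3 applies with a constant $P^*$ and gives an error $\lesssim A$. ∎

The smoothness need not be known.

**Corollary 1** Let $0<\underline s<\overline s$. Under (G), one estimator has error $\lesssim R(n/\ln n)$ with probability at least $1-1/n$ on every class $\mathcal F_{s,\sigma}$ with $s\in[\underline s,\overline s]$.

**Proof** The constants above are uniform in $s\in[\underline s,\overline s]$. The classes decrease in $s$, up to a fixed enlargement of $C_3$. At the points $\underline s+k/\ln n$ of this interval, form the confidence intervals given by Theorem 1. Take the longest initial run of intervals with a nonempty intersection, and output the midpoint of that intersection.

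With the stated probability, all intervals with index at most the true $s$ contain $m(0)$. The error is then at most the length of the last of them. Finally, $\ln R(\nu)$ is Lipschitz in $s$ with constant $O(\ln n)$, so the grid costs only a constant factor. ∎

## 3. Lower Bound

We need two more lemmas. The first is a form of the truncated second moment method [12]. For factorial moment measures and the Mecke formula, see [13, Ch. 4].

**Lemma 5** Let $\Pi_0$ be a Poisson process with finite non-atomic intensity $\beta$. Let $\Pi$ be an independent finite point process whose factorial moment measures have densities $c_k$ with respect to $\beta^k$. For $\theta\in(0,1]$, put

$$\Delta=\sum_{k\ge1}\frac1{k!}\int c_k^{1+\theta}d\beta^k.$$

Then the total variation distance between the laws of $\Pi_0\cup\Pi$ and $\Pi_0$ is at most $2\sqrt\Delta$.

**Proof** Assume $\Delta\le1$. On finite sets, write $\int dS=\sum_{k\ge0}\frac1{k!}\int d\beta^k$. The law of $\Pi$ has a density $j$ with respect to $dS$, and $c(J)=\int j(J\cup S)\,dS$. The likelihood ratio is $\mathcal L=\sum_{S\subset\Pi_0}j(S)$.

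Let $j'(S)=0$ if some nonempty $J\subset S$ has $c(J)>1$, and $j'(S)=j(S)$ otherwise. Define $\mathcal L'\le\mathcal L$ using $j'$. By a union bound,

$$E(\mathcal L-\mathcal L')\le\int_{J\ne\emptyset} c(J)1\{c(J)>1\}\,dJ\le\Delta.$$

In $\mathcal L'^2$, group the pairs of subsets by their intersection $J$. The Mecke formula gives

$$E\mathcal L'^2=\int\Big(\int j'(J\cup S)\,dS\Big)^2dJ\le1+\int_{J\ne\emptyset}c(J)^21\{c(J)\le1\}\,dJ\le1+\Delta.$$

Hence $E(\mathcal L'-1)^2\le3\Delta$, and $\frac12E|\mathcal L-1|\le\frac12(\Delta+\sqrt{3\Delta})$. ∎

The second lemma is a bounded version of Berman's local nondeterminism [14].

**Lemma 6** Let $s_0\ge1$ and $0<\tau\le1$. There is a random $C^1$ function $\zeta_0$ on $\mathbb R^d$ whose Hölder norm of order $s_0$ is at most a constant independent of $\tau$, with the following property. For distinct $u_1,\dots,u_l$, the vector $(\zeta_0(u_i))_{i\le l}$ has density at most

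$$D(u_1,\dots,u_l)=\prod_{i=1}^l\frac{C}{\tau\,r_i^{s_0+\tau}},\qquad r_i=\min\{1,\ |u_i-u_{i'}|_\infty:i'<i\}. \tag{9}$$

**Proof** Take a smooth $\chi$ supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. With independent $\xi_{jk}$ uniform on $[-1,1]$, set

$$\zeta_0(u)=\tau\sum_{j\ge0}\sum_{k\in\mathbb Z^d}2^{-j(s_0+\tau)}\xi_{jk}\chi(2^ju-k).$$

Its norm is $\lesssim\tau\sum_j2^{-j\tau}\lesssim1$.

For each $i$, choose $(j,k)$ with $r_i/4<2^{-j}\le r_i/2$ and $|2^ju_i-k|_\infty\le1/2$. This bump equals one at $u_i$ and vanishes at all earlier points. In particular, the chosen indices are distinct. Given the other coefficients, $(\zeta_0(u_i))$ is a triangular affine function of the chosen ones, with diagonal entries $\gtrsim\tau r_i^{s_0+\tau}$. ∎

**Theorem 2** Assume (G), and let $g$ be smooth with all derivatives integrable. Fix a density $f$ that satisfies (a) and is smooth on $Q(0,r)$. Let $\varepsilon$ be $N(0,\sigma^2)$ and independent of $X$. For every $\lambda>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $\eta\in[1/n,1]$ and $\sigma\in[0,1]$,

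$$\inf_{\hat m}\ \sup_{m\text{ satisfying (b)}}P\big[|\hat m-m(0)|\ge c\min\{R(n\ln^2n),\,n^{-\lambda}\}\big]\ge\frac14 .$$

**Proof** If $\eta>1/2$, reveal all the $X_j$, and compare $m=0$ with a bump of width $L$ and height $cL^s$. The two laws are close if $nL^d$ or $nL^{2s+d}/\sigma^2$ is small. The two-point method [15] gives the lower bound $n^{-s/d}+(\sigma^2/n)^{s/(2s+d)}\sim R(n)$, which suffices.

From now on $\eta\le1/2$. For a large constant $K$ and a small constant $c_1\le1$, put

$$n'=Kn\ln^2n,\qquad L^s=\min\{R(n'),n^{-\lambda}\},\qquad A=c_1L^s,$$

$$\tau=1/\ln n,\quad s_0=\max\{s,d\},\quad s_1=s_0+\tau,\quad p=\lceil s/\lambda\rceil,\quad q=p+d.$$

The constants in Steps 1–3 do not depend on $K$.

*Step 1. Two priors.* For $i=1,\dots,q$, let

$$a_i(t)=\cos\Big(t+\frac\pi{2q}+\frac{2\pi i}q\Big).$$

The numbers $a_i(0)$ are distinct, and $a_i'(0)\ne0$. Since the angles are equally spaced,

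$$\sum_{i=1}^qP(a_i(t))\ \text{ is independent of }t\text{ for every polynomial }P\text{ of degree less than }q. \tag{10}$$

Fix $e_0\le1/4$ with $4e_0<\min_{i\ne i'}|a_i(0)-a_{i'}(0)|$. Then fix $t_0\le e_0/4$ such that no $a_i'$ vanishes on $[-2t_0,2t_0]$. Define

$$I=(3-e_0,3+e_0),\qquad U=\{u:|u|\in I\},\qquad F_i(u,t)=u+a_i(t)\,u/|u|.$$

The two priors are $\zeta=\pm t_0+c'\zeta_0$, with $\zeta_0$ from Lemma 6. The constant $c'$ is so small that $|c'\zeta_0|\le t_0/2$ and $|\nabla\zeta|\le1/2$. Eq. (9) holds for $\zeta$ with a larger $C$.

The map $u\mapsto F_i(u,\zeta(u))$ preserves rays and has radial derivative in $[1/2,3/2]$. On $2<|u|<4$ it is thus a diffeomorphism, and it and its inverse have bounded Hölder norms of order $s_0$. The images of $U$ are $q$ disjoint *rings* inside the *window* $\mathcal W=\{|v|\le5\}$.

Fix a unit vector $\omega_0$, let $v_0=(3+a_1(0))\omega_0$, and identify $v$ with $x=L(v-v_0)$. Fix $r_0\le r/2$ such that $g(x)\ge g(0)/2$ for $|x|\le3r_0$. We give each point a label $\Lambda(v)\in I\cup\{*\}$:

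- A ring point $v=F_i(u,\zeta(u))$, $u\in U$, has label $|u|$.
- If $|v|-k\in I$ for an integer $k\in[r_0/(2L),r_0/L]$, the label is $|v|-k$.
- All other points have label $*$.

Take $\psi\in C_c^\infty(I)$ with $|\psi|\le1$ and $\psi(\rho)=\rho-3$ for $|\rho-3|\le e_0/2$. Put $\psi(*)=0$ and

$$m(x)=A\psi(\Lambda(v)).$$

For small $c_1$, this function satisfies (b). The label $\rho$ of $v_0$ solves $\rho-3=a_1(0)-a_1(\zeta(\rho\omega_0))$. Hence $|m(0)|\gtrsim A$, with opposite signs under the two priors.

Since $R(n')\ge c(K)R(n\ln^2n)$, it suffices to show that the two mixture laws of the data are within $1/2$ in total variation. We may use a Poisson sample of mean size $2n$, because it contains $n$ observations with probability $1-o(1)$. We first consider the labelled process of the points $(W_j,\Lambda_j)$. The data are obtained from it by applying $A\psi$ to the labels and adding independent noise.

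*Step 2. The contaminated points carry almost no information.* Let $P$ be a polynomial of degree less than $p$. In polar coordinates, the image of $P(v)1_{\mathcal W}(v)\,dv$ under $\Lambda$ has density

$$\int_{S^{d-1}}\frac{\partial}{\partial\rho}\sum_{i=1}^q\tilde P_\omega\big(\rho+a_i(\zeta(\rho\omega))\big)\,d\omega,\qquad\rho\in I,$$

where $\tilde P_\omega(t)=\int_0^tP(t'\omega)\,t'^{\,d-1}dt'$ has degree less than $q$. By Eq. (10), this density does not depend on $\zeta$. Neither does the mass at $*$, since the total mass is fixed.

The contaminated points with $X$ in the window have intensity

$$2n\alpha\int_{\mathcal W} f(x)g(z-x)\,1\{\Lambda\in d\rho\}\,dx\,dz.$$

Expand $f(x)g(z-x)$ in $x$ up to degree $p-1$. The polynomial part gives a measure independent of $\zeta$. The remainder has $L^1(dz)$ norm $\lesssim L^p$. So the intensity differs from the one for $\zeta\equiv0$ by $O(nL^{d+p})=o(1)$ in total variation. By coupling, we may replace it by the latter at cost $o(1)$.

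Let $\pi_0$ be Lebesgue measure on $I$ plus a unit atom at $*$. Consider the points outside the window with $|x|\le2r_0$. The image of $f(x)\,dx$ on this set under $\Lambda$ is $\gtrsim\pi_0$: on $I$ because $L^d\sum_kk^{d-1}\gtrsim1$, and at $*$ because the gaps between the outer rings have volume $\gtrsim1$. As $\alpha\ge1/2$, the contaminated points from this set have intensity at least

$$\beta=c_2\,nL^d\,1_{\mathcal W}(v)\,dv\,\pi_0(d\rho).$$

The labelled process is therefore the union of three independent parts:

- the process $\Pi$ of exact points in the window;
- a Poisson process $\Pi_0$ with intensity $\beta$;
- a process whose law does not depend on $\zeta$.

Given $\zeta$, the process $\Pi$ is Poisson with intensity $2n\eta L^df(x)1_{\mathcal W}(v)\,dv$ and labels $\Lambda(v)$. Its $k$th factorial moment measure is the prior mean of the $k$th power of this labelled intensity.

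*Step 3. The exact points are hidden.* We distinguish three cases.

**Case A: $\sigma\ge(n'\eta^2)^{-s/d}$.** Here we use the constant functions $\zeta\equiv\pm t_0$ instead of the priors. Let $\gamma$ be the $N(0,\sigma^2)$ density. The two Poisson intensities of $(W,Y)$ differ only through $\Pi$, and on the window both are $\gtrsim n\gamma(y)\,dx\,dy$. As $A\le\sigma$, their squared Hellinger distance is

$$\lesssim n\eta^2L^dA^2/\sigma^2\le n/n'\to0.$$

This also bounds the squared total variation distance between the two processes.

**Case B: $\sigma<(n'\eta^2)^{-s/d}$, and either $s\le d$ or $\sigma\le(n'\eta)^{-s/d}$.** Then $L^d\le1/(n'\eta^{1+d/s_0})$. We apply Lemma 5 to the labelled processes with $\theta=(d-\tau)/s_1$.

Split the $k$th factorial moment measure into $(q+1)^k$ terms, according to whether each point has label $*$ or lies in a given ring. For a point in ring $i$, substitute $v=F_i(u,\zeta(u))$, which has bounded Jacobian. In a term with $l$ ring points, integrate over the values $t=\zeta(u)$ using Eq. (9). The map $(u,t)\mapsto(F_i(u,t),|u|)$ is injective with Jacobian $\gtrsim1$. Hence $c_k$ exists and

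$$c_k\le(C\eta)^kD(u_1,\dots,u_l),$$

where $u=\rho v/|v|$ for each point $(v,\rho)$ with $\rho\ne*$.

Now integrate $c_k^\theta$ against the factorial moment measure, with the same substitution. Since $\theta s_1=d-\tau$ and $\int_Ur_i^{-(d-\tau)}du_i\lesssim i/\tau$,

$$\int c_k^{1+\theta}d\beta^k\le(Cn\eta^{1+\theta}L^d)^k\max_{l\le k}\int_{U^l}D^\theta\le k!\,\big(Cn\eta^{1+\theta}L^d\tau^{-2}\big)^k.$$

Because $\eta\ge1/n$, we have $\eta^\theta\lesssim\eta^{d/s_0}$. Therefore $\Delta\le\sum_{k\ge1}(C/K)^k$.

**Case C: $s>d$ and $(n'\eta)^{-s/d}<\sigma<(n'\eta^2)^{-s/d}$.** We apply Lemma 5 with $\theta=1$, after converting labels to responses. Put

$$\gamma_\rho(y)=\gamma(y-A\psi(\rho)),\qquad \bar\gamma=\int\gamma_\rho\,\pi_0(d\rho),\qquad O(\rho,\rho')=\int\frac{\gamma_\rho\gamma_{\rho'}}{\bar\gamma}\,dy.$$

With $\Theta=1+A/\sigma$, we have

$$\int O(\rho,\rho')\,\pi_0(d\rho')=1,\qquad O(*,\rho)\le1,\qquad O\lesssim\Theta. \tag{11}$$

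The first two relations are immediate. For the third, let $\rho\in I$, and choose an interval $I'\subset I$ containing $\rho$ of length $e_0/\Theta$. Jensen's inequality gives

$$O(\rho,\rho)\le|I'|^{-2}\int_{I'}\!\int\frac{\gamma_\rho^2}{\gamma_{\rho'}}\,dy\,d\rho'=|I'|^{-2}\int_{I'}e^{A^2(\psi(\rho)-\psi(\rho'))^2/\sigma^2}d\rho'\lesssim\Theta.$$

The Cauchy–Schwarz inequality then bounds $O(\rho,\rho')$.

Let $\Lambda'$ be the label function of an independent copy of $\zeta$. Writing $\beta$ also for the converted background intensity, we get

$$\int c_k^2\,d\beta^k\le(Cn\eta^2L^d)^k\,E\int_{\mathcal W^k}\prod_{i=1}^kO(\Lambda(v_i),\Lambda'(v_i))\,dv.$$

Split and substitute according to the rings of $\Lambda$, as in Case B. The factors with label $*$ are at most one. As $t$ varies, $F_j(u,t)$ moves along a ray with speed $\sim1$. Along that ray, $\Lambda'$ has derivative $\sim1$ in each of its $q$ rings. So Eq. (11) implies

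$$\int_{-2t_0}^{2t_0}O\big(|u|,\Lambda'(F_j(u,t))\big)\,dt\lesssim1. \tag{12}$$

Fix $\Lambda'$ and $u_1,\dots,u_l$. For indices with $r_i^{-s_1}>\Theta$, bound the factor by $C\Theta$. For the other indices use Eqs. (9) and (12), noting that deleting points cannot decrease any $r_i$. The expected product is then at most $\prod_iC\tau^{-1}\min\{\Theta,r_i^{-s_1}\}$.

Since $s_1>s>d$ and $\Theta$ is at most polynomial in $n$,

$$\int_U\min\{\Theta,r_i^{-s_1}\}\,du_i\lesssim i\,\Theta^{1-d/s_1}\lesssim i\,\Theta^{1-d/s}.$$

Thus $\Delta\le\sum_{k\ge1}\big(Cn\eta^2L^d\tau^{-1}\Theta^{1-d/s}\big)^k$. By Eq. (2),

$$L^d\Theta^{1-d/s}\le L^d+L^s\sigma^{d/s-1}\le\frac2{n'\eta^2}.$$

Again $\Delta\le\sum_{k\ge1}(C/K)^k$.

In Cases B and C, choose $K$ so that $\Delta\le1/400$. By Lemma 5, under either prior the law of $\Pi_0\cup\Pi$ is within $1/10$ of the law of $\Pi_0$. The two mixture laws of the data are therefore within $1/5+o(1)$ of each other. ∎

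The lower bound uses one fixed smooth design density. So it also applies when $f$ is known, and both $f$ and $mf$ are locally Hölder, as required in [1].

For fixed $\alpha<1$, Eq. (2) is of order $(\sigma^2/n)^{s/(2s+d)}+n^{-s/d}$. Under (G), the error-free rate is thus retained up to a logarithm for all $\sigma\in[0,1]$, even if most covariates are contaminated.

For $\sigma=0$, $\eta=n^{-b}$ with $0\le b\le1$, and $g$ as in Theorem 2, the two theorems show that a polynomial rate is possible if and only if

$$b<\max\Big\{\frac12,\ \frac s{s+d}\Big\}.$$

For example, take $d=1$, $s=2$ and Gaussian $g$. Then about $n^{2/5}$ unlabelled exact covariates give the minimax rate $n^{-1/5}$, up to logarithms.

## 4. Conclusion

We have determined how the accuracy of the responses and the fraction of exact covariates jointly govern pointwise regression with generalized additive noise. For smooth noise satisfying (G), the minimax rate is given by Eq. (2), up to logarithms, whenever it is polynomial. When $s\le d$, the effective sample size is $n\eta^2$ however accurate the responses are. When $s>d$, it rises to $n\eta^{1+d/s}$ as $\sigma$ decreases to zero, and a rule that selects the location of estimation attains this gain. The exact logarithmic factors remain open. So does optimality as $\eta\to0$ for nonsmooth noise such as the Laplace density, where only our upper bound applies.

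## References

[1] Mou, J., Wu, C.: A data driven selecting rule for the bandwidth of regression estimation with generalized additive noise.

[2] Fan, J., Truong, Y.K.: Nonparametric regression with errors in variables. Annals of Statistics. 21, 1900–1925 (1993)

[3] Kohler, M., Krzyżak, A.: Optimal global rates of convergence for interpolation problems with random design. Statistics & Probability Letters. 83, 1871–1879 (2013)

[4] DeVore, R., Nowak, R.D., Parhi, R., Petrova, G., Siegel, J.W.: Optimal recovery meets minimax estimation. arXiv:2502.17671 (2025)

[5] Hesse, C.H.: Deconvolving a density from partially contaminated observations. Journal of Multivariate Analysis. 55, 246–260 (1995)

[6] Lepski, O.V., Willer, T.: Estimation in the convolution structure density model. Part I: oracle inequalities. arXiv:1704.04418 (2017)

[7] Arias-Castro, E., Donoho, D.L., Huo, X.: Adaptive multiscale detection of filamentary structures in a background of uniform random points. Annals of Statistics. 34, 326–349 (2006)

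[8] Arias-Castro, E., Efros, B., Levi, O.: Networks of polynomial pieces with application to the analysis of point clouds and images. arXiv:0709.0258 (2007)

[9] Aamari, E., Levrard, C.: Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. Discrete & Computational Geometry. 59, 923–971 (2018)

[10] Lugosi, G., Mendelson, S.: Mean estimation and regression under heavy-tailed distributions: a survey. Foundations of Computational Mathematics. 19, 1145–1190 (2019)

[11] Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in n variables. Mathematics of the USSR-Izvestiya. 7, 345–356 (1973)

[12] Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York (2003)

[13] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)

[14] Berman, S.M.: Local nondeterminism and local times of Gaussian processes. Indiana University Mathematics Journal. 23, 69–94 (1973)

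[15] Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
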